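# Under Superposition, Singular Vectors of Attention Heads Align with Up to √D Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular vectors of an attention head are increasingly read as features. Franco, Loughridge and Crovella (2026) justified this reading for one feature pair. They also observed it for many pairs, in a model where those features leave superposition. We ask what happens when the features stay in superposition, and find a threshold. For every isotropic dictionary in $\mathbb R^D$, a typical head using $K\ll\sqrt D$ feature pairs has singular vectors aligned with almost all of them. If the dictionary has coherence of optimal order, the opposite holds from $K\gg\sqrt D$ up to nearly linear $K$: a typical feature has vanishing cosine with *every* singular vector. This happens although the head's features are asymptotically orthonormal. When the orientations of the query and key dictionaries are unknown, no other method recovers the features from the QK matrix either. Finally, these misaligned heads still show sparse attention decomposition under the normalized sparsity score, and pass the random-rotation control. Counting the contributing terms does expose them.

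## 1 Introduction

Much of interpretability depends on finding the directions that a model uses as features. One inexpensive method takes the singular vectors of a head's QK matrix as candidates. Franco, Loughridge and Crovella (2026), hereafter FLC, call agreement between the two *singular vector–feature (SVF) alignment*.

Their account of alignment for many features relies on orthogonalization: the features of interest to a head become orthogonal to all the others. At most $D$ features can do this. The superposition hypothesis says that models use many more, and tolerate small interference among them (Elhage et al., 2022).

> **Research Questions**
>
> Does SVF alignment survive when features remain in superposition? How many features can a head use before it fails? Would current tests notice the failure?

One might expect the limit to be about $D$, since almost that many features from a good dictionary are typically close to orthonormal. The limit is $\sqrt D$.

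> **Main Results**
>
> - For every isotropic dictionary, a typical head with $K\ll\sqrt D$ pairs is aligned.
> - For every isotropic dictionary of $N\ge2D$ features with coherence $\mu$, alignment vanishes when $D\mu\ll K\ll D/\log N$. At coherence $O(D^{-1/2})$ the two thresholds coincide.
> - Both statements follow from criteria for arbitrary fixed features.
> - Above the threshold, the QK matrix of a randomly oriented head does not reveal its features to any method.
> - Sparse attention decomposition can occur with no alignment.

## 2 Background

Several studies extract features or circuits from singular vectors of attention matrices (Merullo et al., 2024; Pan et al., 2024; Franco and Crovella, 2024). FLC prove that a head trained on one pair aligns with it under isotropy. They also prove an orthogonalization result for two pairs. Their evidence for more pairs is experimental. Lee et al. (2026) recover QK subspaces from labeled contrasts, and Adler (2025) studies how many relations an attention layer can store. Neither determines when the stored features can be read from the SVD.

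Our problem is a relative of Anderson localization (Anderson, 1958). The closest mathematical work concerns the Rosenzweig–Porter model, a diagonal matrix plus a small Wigner matrix. Kravtsov et al. (2015) predicted a phase in which its eigenvectors spread over many coordinates, but only a vanishing fraction of all coordinates. Von Soosten and Warzel (2017) and Benigni (2017) proved this. Cipolloni, Erdős and Henheik (2026) treat a general deterministic part. Delapalme et al. (2025) study a Wishart variant by physics methods. The location of our threshold is the one this literature suggests.

Those theorems need a perturbation with independent random entries, and where they apply they are quantitatively stronger than ours. Here the perturbation is the interference among features, which may be structured or learned. Our main technical result, Theorem 3, proves spreading for *deterministic* interference. It uses spectral averaging and a resolvent criterion in the manner of Simon and Wolff (1986). Tracking a resolvent by a martingale is also the method of von Soosten and Warzel. We run the martingale on the feature strengths, and accumulate a fixed gain over many spectral scales.

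## 3 Methods

**Features.** Queries and keys each have a dictionary of $N\ge 2D$ unit vectors in $\mathbb R^D$. The two dictionaries may be the same. As in FLC, a dictionary is *isotropic* if $\sum_x xx^\top=(N/D)I$. The *coherence* $\mu$ is the largest absolute inner product between two members of the same dictionary.

The Welch bound gives $\mu\ge(2D)^{-1/2}$. This order is attained, for example, by the union of the standard basis and a Hadamard basis.

**Head.** The head attends to $K\le D$ pairs $(x_i,y_i)$, with strengths $t_i$ that are independent and uniform on $[1,2]$. Its head dimension is at least $K$. We use the teacher–student setting of FLC, with the teacher equal to the $t_i$-weighted sum of their one-pair teachers.

The proof of their Theorem 1 shows that the teacher matrix uniquely minimizes the population cross-entropy, and does not use its rank. Under isotropy the trained QK matrix is therefore, up to scale,
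$$\Omega=\sum_{i=1}^K t_i\,x_iy_i^\top. \tag{1}$$

Write $X=[x_1\cdots x_K]$ and $Y=[y_1\cdots y_K]$. The *interference matrices* are $A^X=X^\top X-I$ and $A^Y=Y^\top Y-I$. In a *random head*, the $x_i$ and the $y_i$ are two independent uniform samples without replacement from their dictionaries.

**Measuring alignment.** Let $(\sigma_k,u_k,v_k)$ be the singular triples of $\Omega$ with $\sigma_k>0$. Define
$$\pi_i=\max_k|u_k^\top x_i|\,|v_k^\top y_i|,\qquad \rho_i=\max_k\max\{|u_k^\top x_i|,|v_k^\top y_i|\}.$$
If $\pi_i$ is near 1, one singular triple matches both features of pair $i$. If $\rho_i$ is near 0, no singular vector matches either. We state results for $i=1$. For a random head, symmetry makes these statements about the average pair.

Unmarked matrix norms are operator norms, and $a\ll b$ means $a/b\to0$.

**Why this model?** It keeps the assumptions under which FLC prove exact alignment, and increases the number of pairs. Uniform strengths are a random counterpart of their linearly declining logits. A random head describes a dictionary that was not arranged for that particular head. Theorems 2 and 3 drop this last assumption.

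## 4 Singular Vectors Align with Up to √D Features

All proofs are in Appendix A.

**Theorem 1 (The Threshold).** *Consider a random head over any isotropic dictionaries.*

*(a) $\mathbb E\,\pi_1\ge 1-46K/\sqrt D$.*

*(b) If $D\to\infty$ and $D\mu\ll K\ll D/\log N$, then $\|A^X\|,\|A^Y\|\to0$ in probability, and yet $\mathbb E\,\rho_1\to0$.*

*In particular, when $\mu=O(D^{-1/2})$, alignment passes from complete to absent at $K\asymp\sqrt D$.*

*Why $\sqrt D$?* Heuristically, pairs 1 and $j$ mix when $|t_1-t_j|$ is smaller than the magnitude of their coupling
$$s_j=\tfrac12\,(x_1^\top x_j+y_1^\top y_j).$$
The expected number of such $j$ is about $\sum_j|s_j|\approx K/\sqrt D$. Near-orthonormality compares interference with 1. Alignment compares it with the spacing $1/K$ between strengths.

**Arbitrary Features.** The next two theorems concern (1) for fixed unit vectors. Only the strengths are random.

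**Theorem 2 (Alignment).** *Let $P_X$ project onto the span of $x_2,\dots,x_K$, and $P_Y$ onto the span of $y_2,\dots,y_K$. Then*
$$\mathbb E\,\pi_1\ge1-16\sqrt K\,\big(\|P_Xx_1\|+\|P_Yy_1\|\big).$$

**Theorem 3 (Misalignment).** *Fix $\Lambda\ge1$. Consider a sequence of feature sets with $\|X\|,\|Y\|\le2$, each with a subset $J\subseteq\{2,\dots,K\}$. Put*
$$\Gamma=\sum_{j\in J}s_j^2>0,\qquad\gamma=\max_{j\in J}|s_j|.$$
*Suppose that, in each of $A^X$ and $A^Y$, the columns indexed by $J\cup\{1\}$ form a matrix of norm at most $\Lambda\sqrt\Gamma$. If $\gamma\ll\Gamma\ll1$, then $\mathbb E\,\rho_1\to0$.*

The two criteria meet. Suppose the couplings have size about $\gamma$, and the interference matrices have norm about $\gamma\sqrt K\ll1$. Then Theorem 2 applies when $K\gamma\to0$, and Theorem 3 applies when $K\gamma\to\infty$.

**The Role of Coherence.** Some coherence assumption is necessary. The antipodal dictionary $\{\pm e_1,\dots,\pm e_D\}$, which arises in FLC's toy autoencoder, has $\mu=1$. There, with probability $1-O(K/D)$, pair 1 is orthogonal to the other pairs and forms an exact singular triple. Spreading interference thinly improves the dictionary as a code, but lowers the number of aligned features from order $D$ to order $\sqrt D$.

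**Random Features.** For random directions we also obtain a rate, for any fixed strengths.

**Theorem 4 (A Rate).** *Let the $x_i,y_i$ be independent and uniform on the sphere, let $2\le K\le D$, and fix any strengths in $[1,2]$. For an absolute constant $C$, with probability at least $1-C/K$,*
$$\frac1K\sum_k\max_i\max\{|u_k^\top x_i|,|v_k^\top y_i|\}\le C\,\frac{\sqrt{D\log K}}{K}.$$

**Other Methods.** A different decomposition of $\Omega$ cannot repair the failure.

**Theorem 5 (No Other Reading).** *In the setting of Theorem 1(b), rotate the two dictionaries by independent, unobserved, uniformly random orthogonal matrices. Let any procedure see $\Omega$ and output $L=O(K)$ unit vectors $\hat u_1,\dots,\hat u_L$. Then*
$$\mathbb E\,\frac1K\sum_i\max_l|\hat u_l^\top x_i|\to0,$$
*and likewise for the key features.*

> **Results: Alignment Under Superposition**
>
> - Isotropy and near-orthonormality together do not imply alignment.
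> - For evenly spread interference, what matters is whether it is smaller or larger than $1/K$.

## 5 Sparse Attention Decomposition

Features cannot be observed in real models, so FLC test a consequence of alignment. They decompose relative attention into terms $c_k$, one per singular triple, and compute
$$S(c)=\frac{\|c\|_1^2}{K\,\|c\|_2^2}.$$
They find that $S$ falls during training, and that the fall disappears when the singular vectors are randomly rotated.

Consider the cleanest input. The query is $x_1$, and the attended key differs from the mean of the other keys by $y_1$. Then $c_k=\sigma_k(u_k^\top x_1)(v_k^\top y_1)$.

**Theorem 6 (Sparsity Without Alignment).** *In the setting of Theorem 1(b), the following limits hold in probability.*

*(a) $S(c)\to0$.*

*(b) If the left and right singular bases are rotated independently and uniformly within their spans, then $S\to27/(7\pi^2)\approx0.39$.*

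*(c) $K\,S(c)\to\infty$, and the number of terms needed to reach the sum $\sum_kc_k$ tends to infinity.*

FLC also report the count in (c), and typically find one to four terms in the Pythia heads they study. The misaligned heads above cannot keep this count bounded, so it is the stronger part of their evidence.

> **Results: Sparse Attention Decomposition**
>
> - A small normalized score does not certify alignment, even with the rotation control.
> - The unnormalized number of contributing terms detects the misalignment.

## 6 Discussion

**Limitations.** We analyze the matrix (1), which is the trained head for FLC's linear-detector teacher. We do not analyze joint training with a reconstruction loss. The strengths have comparable sizes and are independent of the feature geometry. Theorems 1(b) and 3 give no rate. For dictionaries with $\mu\gg D^{-1/2}$, the range between $\sqrt D$ and $D\mu$ is not settled. Theorem 5 does not restrict methods that also use activations or other heads.

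GPT-2 Small has head dimension 64 and $\sqrt D\approx28$. Such heads are on the scale of the threshold, where an asymptotic result cannot decide the outcome.

## 7 Conclusions

SVF alignment does not require features to leave superposition. For a typical head over an optimally incoherent isotropic dictionary, it holds below $\sqrt D$ pairs and then disappears. If alignment is observed well past that point, the dictionary must have concentrated interference, or be adapted to the head, or depart from this model in some other way.

## A Theoretical Results

### A.1 Roadmap to the Theorems

- **Theorem 2** (A.2) follows by averaging over the strength of one pair.
- **Theorem 3** (A.3) is the main step. Alignment would force a certain resolvent vector to stay bounded. We show that, while it is bounded, its squared norm has a fixed chance of growing by a fixed amount at each dyadic scale.
- **Theorem 1** (A.4) verifies these two criteria for random heads.
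- **Theorems 4–6** are proved in A.5.

### A.2 Analysis of Alignment

#### A.2.1 Setting

Fix $t_2,\dots,t_K$. Write $x=x_1$, $y=y_1$ and $\Omega_t=\Omega'+txy^\top$, where $\Omega'$ omits pair 1. Let $(\sigma'_l,u'_l,v'_l)$ be the nonzero singular triples of $\Omega'$. For the triples of $\Omega_t$, in decreasing order, put $p_k=(u_k^\top x)(v_k^\top y)$.

Projecting the singular vector equations shows that every triple $(\sigma,u,v)$ of $\Omega_t$ satisfies
$$\begin{pmatrix}\sigma&-\sigma'_l\\-\sigma'_l&\sigma\end{pmatrix}\begin{pmatrix}u^\top u'_l\\v^\top v'_l\end{pmatrix}=t\begin{pmatrix}(x^\top u'_l)(v^\top y)\\(y^\top v'_l)(u^\top x)\end{pmatrix}. \tag{2}$$

#### A.2.2 Lemmas

The following is a signed form of spectral averaging. Here $\|\cdot\|_*$ is the nuclear norm and $|\mathcal S|$ is Lebesgue measure.

**Lemma 1.** *For every Borel set $\mathcal S\subseteq(0,\infty)$,*
$$\int_1^2\sum_kp_k\,dt=\|\Omega_2\|_*-\|\Omega_1\|_*,\qquad\Big|\int_1^2\sum_kp_k\mathbf 1_{\mathcal S}(\sigma_k)\,dt\Big|\le|\mathcal S|.$$

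*Proof.* The eigenvalues of $\begin{pmatrix}0&\Omega_t\\\Omega_t^\top&0\end{pmatrix}$ form analytic branches, by Rellich's theorem. Outside finitely many $t\in[1,2]$ their multiplicities are locally constant. First-order perturbation theory then gives $d\sigma_k/dt=p_k$ for any choice of singular vectors. This proves the first identity.

By change of variables, the second integral equals $\int_{\mathcal S}(n_2(E)-n_1(E))\,dE$, where $n_t(E)$ counts the singular values of $\Omega_t$ above $E$. A rank-one perturbation changes this count by at most one. ∎

#### A.2.3 Results

*Proof of Theorem 2.* Put $d=\|P_Xx\|+\|P_Yy\|$, and define $g_l\ge0$ by $g_l^2=(x^\top u'_l)^2+(y^\top v'_l)^2$. Then $\sum_lg_l\le\sqrt K\,d$.

Let $\mathcal S$ consist of the $\sigma'_l$ and all $E>0$ with $\sum_l8g_l^2/(E-\sigma'_l)^2\ge1$. Then
$$|\mathcal S|\le\sum_l\int_{\mathbb R}\min\Big\{1,\frac{8g_l^2}{(E-\sigma'_l)^2}\Big\}\,dE\le12\sqrt K\,d.$$

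Let $x^\perp$ and $y^\perp$ be the components of $x$ and $y$ orthogonal to the column and row spaces of $\Omega'$. The matrix in (2) has least singular value $|\sigma-\sigma'_l|$. So $\sigma\notin\mathcal S$ implies $\sum_l(u^\top u'_l)^2<1/2$.

Since $u$ lies in the span of $x$ and the $u'_l$, more than half of its squared norm then lies along $x^\perp$. At most one of the orthonormal vectors $u_k$ can have this property. Hence $\pi_1\ge\sum_kp_k\mathbf 1\{\sigma_k\notin\mathcal S\}$, and Lemma 1 gives
$$\int_1^2\pi_1\,dt\ge\|\Omega_2\|_*-\|\Omega_1\|_*-12\sqrt K\,d.$$

Finally,
$$\|\Omega'+tx^\perp y^{\perp\top}\|_*=\|\Omega'\|_*+t\|x^\perp\|\|y^\perp\|,\qquad\|xy^\top-x^\perp y^{\perp\top}\|_*\le d,$$
and $\|x^\perp\|\|y^\perp\|\ge1-d$. So the difference of nuclear norms is at least $1-4d$. ∎

### A.3 Analysis of Misalignment

#### A.3.1 Setting

We work sufficiently far along the sequence in Theorem 3. Constants $C,c>0$ depend only on $\Lambda$. Terms written $o(1)$ may also depend on the fixed parameters $\kappa,M,\theta$ below, but are uniform in $E_0$, $E$ and the strengths. Transposes involve no complex conjugation.

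**Symmetrization.** Let $a_j=(x_j,y_j)/\sqrt2$ and $b_j=(x_j,-y_j)/\sqrt2$. These are orthogonal unit vectors, and $a_1^\top a_j=s_j$. Define
$$\mathcal H=\begin{pmatrix}0&\Omega'\\\Omega'^\top&0\end{pmatrix}=\sum_{j\ge2}t_j(a_ja_j^\top-b_jb_j^\top).$$
For $z=E+\mathrm i\eta$ with $E\in[1,2]$ and $0<\eta\le\Gamma$, put
$$G=(\mathcal H-z)^{-1},\qquad w=Ga_1.$$
Since $\|\mathcal H\|\le8$, we have $\|w\|\ge1/11$.

For the resolvent of any real symmetric matrix, expansion in eigenvectors gives
$$\int_1^2|p^\top Gq|\,dE\le C\|p\|\|q\|\log\frac1\eta,\qquad\int_1^2\|Gp\|^2dE\le\frac{\pi\|p\|^2}{\eta}. \tag{3}$$

**Residuals.** List all the $a_j,b_j$ as $e_\alpha$. Then $\mathcal H=\sum_\alpha t_\alpha e_\alpha e_\alpha^\top$, where $t_\alpha=\pm t_j$ for $j\ge2$ and $t_\alpha=0$ for pair 1.

Let $\mathcal A$ be the Gram matrix of the $e_\alpha$ minus $I$. It is obtained from $\operatorname{diag}(A^X,A^Y)$ by an orthogonal change of coordinates within each pair. So its columns for the pairs in $J\cup\{1\}$ form a matrix of norm at most $\Lambda\sqrt\Gamma$. Its $2\times2$ diagonal blocks vanish. Put
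$$r_\alpha=(\mathcal H-t_\alpha)e_\alpha=\sum_\beta t_\beta\mathcal A_{\beta\alpha}e_\beta.$$
For $\alpha$ ranging over the pairs in $J\cup\{1\}$,
$$\big\|[r_\alpha]_\alpha\big\|\le C\sqrt\Gamma,\qquad|r_\alpha^\top e_\alpha|\le C\Gamma,\qquad(t_\alpha-z)Ge_\alpha=e_\alpha-Gr_\alpha. \tag{4}$$
These facts hold for any coefficients $|t_\beta|\le2$. Also, $r_\alpha$ does not depend on the two coefficients of its own pair.

**Moves.** Fix $\kappa\in(0,1]$, and set
$$\eta=\kappa\Gamma,\qquad\Delta=\Gamma^{1/4},\qquad\nu=\kappa\Delta=\Delta\eta/\Gamma.$$
Fix $E_0\in[1+2\Delta,2-2\Delta]$, and let $E$ lie in $\mathcal I=[E_0-\Delta/2,E_0+\Delta/2]$. Define a probability density and a set by
$$\varphi(t)=\frac{(2\Delta-|t-E_0|)_+}{4\Delta^2},\qquad F=\{t\in[1,2]:|t-E_0|\ge\tfrac14\}.$$

Call $j$ *movable* if $j\in J$ and $t_j\in F$. A move replaces $t_j$ by $t\sim\varphi$. Write $\mathcal H_t$ and $G_t$ for the matrix and resolvent after the move, and $\delta_j(t)=G_ta_1-w$. In Lemmas 2 and 3 and the definitions preceding them, sums over $j$ run over movable indices.

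**A rank-one comparison.** For movable $j$, abbreviate $a=a_j$ and $b=b_j$. Let $\widetilde G_t$ be the resolvent of
$$\widetilde{\mathcal H}_t=\mathcal H_t+(t-E_0)bb^\top.$$
This matrix depends on $t$ only through $taa^\top$. With $m=a^\top\widetilde G_0a$, the rank-one resolvent formula gives
$$\widetilde G_ta=\frac{h}{t-\zeta_j},\qquad h=\frac{\widetilde G_0a}{m},\qquad\zeta_j=-\frac1m,\qquad\operatorname{Im}\zeta_j=\eta\|h\|^2. \tag{5}$$

Here $a^\top h=1$ and $(\widetilde{\mathcal H}_t-z)h=(t-\zeta_j)a$. Projecting this equation onto $a$ and onto $a^\perp$ yields
$$\zeta_j-z=-r_a^\top a+r_a^\top\widehat Gr_a, \tag{6}$$
where $\widehat G$ is the resolvent of the compression of $\widetilde{\mathcal H}_0$ to $a^\perp$, extended by zero.

**Regular states.** A *state* consists of $E$ and $t_2,\dots,t_K$. Put $q=\sum_js_jr_{a_j}$. The state is *regular* if
$$\sum_js_j^2\ge\frac\Gamma4,\qquad|q^\top w|\le\frac\Gamma{16},\qquad\sum_{j:\,|\zeta_j-z|>\Delta/10}s_j^2\le\Gamma^{5/4}.$$

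#### A.3.2 Lemmas

**Lemma 2.** *Let the strengths be independent, with $\mathbb P(t_j\in F)\ge1/2$ for $j\in J$. Let $E$ be uniform on $\mathcal I$ and independent of them. Then the state is regular with probability $1-o(1)$.*

*Proof.* The first sum has mean at least $\Gamma/2$ and variance at most $\gamma^2\Gamma=o(\Gamma^2)$. For the other two conditions, fix the strengths and average over $E$.

By (4), $z\,q^\top w=q^\top Gr_{a_1}-q^\top a_1$ and $\|q\|\le C\Gamma$. Because pair 1 has zero coefficients,
$$q^\top a_1=\sum_\beta t_\beta\Big(\sum_j\mathcal A_{\beta,a_j}s_j\Big)\mathcal A_{\beta,a_1}=O(\Gamma^{3/2}).$$
So (3) bounds the mean of $|q^\top w|$ by $C\Gamma^{3/2}\Delta^{-1}\log(1/\eta)=o(\Gamma)$.

Similarly, (3), (4) and (6) bound the mean of $|\zeta_j-z|$ by $C\Gamma\Delta^{-1}\log(1/\eta)$. Thus $|\zeta_j-z|>\Delta/10$ with probability at most $C\Gamma^{1/2}\log(1/\eta)$. The third sum therefore has mean $o(\Gamma^{5/4})$. Markov's inequality completes the proof. ∎

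**Lemma 3.** *(a) In every state,*
$$\nu\sum_j\mathbb E_\varphi\|\delta_j\|^2\le C\|w\|^2,\qquad\Big\|\nu\sum_j\mathbb E_\varphi\delta_j\Big\|\le C\|w\|.$$

*(b) Fix $M\ge1$. In every regular state with $\|w\|\le3M$, there is a set $J^*$ of movable indices such that*
$$\max_{j\in J^*}\,\sup_{t\in[1,2]}\|\delta_j(t)\|=o(1),\qquad\nu\sum_{j\in J^*}\mathbb E_\varphi\|\operatorname{Im}\delta_j\|^2\ge c.$$

*The constants $C$ and $c$ do not depend on $\kappa$ or $M$.*

*Proof.* **Step 1: bounds over all movable pairs.** Put $\omega_j^2=|a_j^\top w|^2+|b_j^\top w|^2$. For movable pairs, $|t_\alpha-z|\ge1/5$. So (4) and $\|w\|\ge1/11$ give
$$\sum_j\omega_j^2\le C\Gamma\|w\|^2,\qquad\Big\|G\sum_\alpha\lambda_\alpha e_\alpha\Big\|\le C\frac{\sqrt\Gamma}{\eta}\|\lambda\|, \tag{7}$$
for every complex vector $\lambda$ supported on the movable pairs.

**Step 2: one move.** The resolvent identity gives
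$$\delta_j(t)=-(t-t_j)\,G_t\big(a\,a^\top w-b\,b^\top w\big). \tag{8}$$
The coefficient of $b$ is negative, hence far from $z$. Applying (4) to $b$, and using $a\perp b$,
$$\|G_tb\|\le C\frac{\sqrt\Gamma}\eta,\quad|b^\top G_tb|\le\frac C\kappa,\quad|b^\top G_ta|\le C\sqrt\Gamma\|G_ta\|,\quad|b^\top\widetilde G_ta|\le C\sqrt\Gamma\|\widetilde G_ta\|. \tag{9}$$
Also,
$$G_ta-\widetilde G_ta=(t-E_0)\,G_tb\;(b^\top\widetilde G_ta). \tag{10}$$
On the support of $\varphi$, this has norm at most $(C\Delta/\kappa)\|\widetilde G_ta\|=o(1)\|\widetilde G_ta\|$.

By (5),
$$\mathbb E_\varphi\|\widetilde G_ta\|^2\le\frac{1}{2\Delta}\cdot\frac{\pi\|h\|^2}{\operatorname{Im}\zeta_j}=\frac{\pi}{2\Delta\eta}.$$
Hence $\mathbb E_\varphi\|G_ta\|^2\le C/(\Delta\eta)$, while $\|G_tb\|^2=o(1)/(\Delta\eta)$. Therefore
$$\delta_j(t)=-(t-t_j)\frac{(a^\top w)\,h}{t-\zeta_j}+\mathrm{err}_j(t),\qquad\mathbb E_\varphi\|\mathrm{err}_j\|^2\le o(1)\frac{\omega_j^2}{\Delta\eta}. \tag{11}$$
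In particular, $\mathbb E_\varphi\|\delta_j\|^2\le C\omega_j^2/(\Delta\eta)$. Summing and using (7) proves the first bound in (a).

**Step 3: drift.** Let $B=[a\ b]$ and $\Theta=(t-t_j)\operatorname{diag}(1,-1)$. Applying the resolvent identity twice,
$$\delta_j(t)=-GB\,Q(t)\,B^\top w,\qquad Q(t)=\Theta-\Theta B^\top G_tB\,\Theta.$$
We claim that $\|\mathbb E_\varphi Q\|\le C/\Delta$.

By (9), the entries $b^\top G_tb$ and $a^\top G_tb$ have mean absolute value at most $C/\kappa$ and $C/\sqrt{\kappa\Delta}$. By (9) and (10), replacing $a^\top G_ta$ by $a^\top\widetilde G_ta=1/(t-\zeta_j)$ costs at most $C/\kappa$ in mean absolute value. All of these are $o(1/\Delta)$.

It remains to bound $\int f(t)(t-\zeta_j)^{-1}dt$ for $f(t)=\varphi(t)(t-t_j)^2$. The function $f$ has integral at most $C$, height at most $C/\Delta$, and Lipschitz constant at most $C/\Delta^2$. The region $|t-\operatorname{Re}\zeta_j|>\Delta$ contributes at most $C/\Delta$.

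On the remaining interval, subtract $f(\operatorname{Re}\zeta_j)$. The difference contributes at most $C/\Delta$ by the Lipschitz bound. The constant also contributes at most $C/\Delta$, since the integral of $(t-\zeta_j)^{-1}$ over this symmetric interval has modulus at most $\pi$. This proves the claim.

The two bounds in (7) now give
$$\Big\|\nu\sum_j\mathbb E_\varphi\delta_j\Big\|\le C\nu\cdot\frac{\sqrt\Gamma}\eta\cdot\frac1\Delta\cdot\sqrt\Gamma\,\|w\|=C\|w\|.$$

**Step 4: small moves carry substantial weight.** Let $J^*$ contain the movable $j$ with $|\zeta_j-z|\le\Delta/10$ and $\omega_j\le\sqrt{\gamma\Gamma}$. For these, (8) gives $\|\delta_j\|\le\sqrt{\gamma\Gamma}/\eta=o(1)$.

Put $m_j=(t_j-z)a_j^\top w$. By (4), $m_j=s_j-r_{a_j}^\top w$. Regularity gives
$$\sum_j|s_j||m_j|\ge\sum_js_j^2-|q^\top w|\ge\frac{3\Gamma}{16}.$$
We use $|m_j|\le2\omega_j$ and (7) to discard the indices outside $J^*$.

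- Those with $|\zeta_j-z|>\Delta/10$ contribute at most $CM\Gamma^{5/8}\Gamma^{1/2}=o(\Gamma)$, by Cauchy–Schwarz.
- Those with $\omega_j>\sqrt{\gamma\Gamma}$ contribute at most $2\gamma\sum_j\omega_j^2/\sqrt{\gamma\Gamma}=o(\Gamma)$.

So $J^*$ contributes at least $\Gamma/8$. By Cauchy–Schwarz again,
$$\sum_{j\in J^*}|a_j^\top w|^2\ge c\Gamma. \tag{12}$$

**Step 5: these moves change the imaginary part.** Let $j\in J^*$, and write $t=\operatorname{Re}\zeta_j+u\operatorname{Im}\zeta_j$. For $|u|\le1$ we have $|t-E_0|\le\Delta$, so $\varphi(t)\ge1/(4\Delta)$ and $|t-t_j|\ge1/5$. For any complex vector $p$,
$$\int_{|u|\le1}\Big\|\operatorname{Im}\frac p{t-\zeta_j}\Big\|^2dt=\frac1{\operatorname{Im}\zeta_j}\int_{-1}^1\frac{\|\operatorname{Re}p+u\operatorname{Im}p\|^2}{(1+u^2)^2}\,du\ge\frac{\|p\|^2}{6\operatorname{Im}\zeta_j}.$$
Take $p=(a_j^\top w)h$. By (5) and (11),
$$\mathbb E_\varphi\|\operatorname{Im}\delta_j\|^2\ge\frac{c|a_j^\top w|^2-o(1)\,\omega_j^2}{\Delta\eta}.$$
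Summing over $J^*$ and using (7) and (12) proves (b). ∎

**Lemma 4 (One Scale).** *Let the strengths and $E$ be independent and uniform on $[1,2]$. For all $M\ge1$ and $\varepsilon>0$ there is $c_0=c_0(\Lambda,M,\varepsilon)>0$ such that, for every fixed $\kappa\in(0,1]$ and $\eta=\kappa\Gamma$,*
$$\mathbb P\big(\|w\|\le3M,\ \|\operatorname{Im}w\|\ge c_0\big)\ge c_0\big(\mathbb P(\|w\|\le M)-\varepsilon\big)-o(1).$$

*Proof.* Intervals of the form $\mathcal I$ tile $[1,2]$ up to measure $o(1)$. So it suffices to take $E$ uniform on one of them. Let $\theta\in(0,1/2]$ be small, depending only on $\Lambda,M,\varepsilon$.

**A process ending in the uniform law.** Start the strengths indexed by $J$ independently, with density
$$1+(e^{\nu\theta}-1)(\mathbf 1_F-|F|\varphi)$$
on $[1,2]$. This is nonnegative because $(e^{\nu\theta}-1)\varphi\le\kappa\theta$. The other strengths are uniform and stay fixed. Each movable index makes a move at rate $\nu$, after which it is no longer movable.

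At time $\tau\le\theta$ the strengths are independent, and the density above holds with $\theta-\tau$ in place of $\theta$. At time $\theta$ they are therefore uniform. The process is independent of $E$, and $|F|\ge1/2$, so Lemma 2 applies uniformly in time.

Let $w_\tau$ be the value of $w$ at time $\tau$, and put $Z=\sup_{\tau\le\theta}\|w_\tau-w_0\|$. Lemma 3(a) bounds the drift of $w_\tau$ and the variance rate of its martingale part. Conditionally on the starting state, Doob's inequality gives $\mathbb EZ^2\le C\int_0^\theta\mathbb E\|w_\tau\|^2d\tau$. Since $\|w_\tau\|\le\|w_0\|+Z$ and $Z$ is bounded, for small $\theta$ we get
$$\mathbb E[Z^2\mid\text{start}]\le C_1\theta\|w_0\|^2, \tag{13}$$
with $C_1=C_1(\Lambda)$.

**Good starts.** Call a starting state *good* if $\|w_0\|\le2M$ and the conditional expected time spent in irregular states is at most $\theta/4$. By (13),
$$\mathbb P(\|w_\theta\|\le M,\ \|w_0\|>2M)\le4C_1\theta\le\varepsilon.$$
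With Lemma 2 and Markov's inequality, the start is good with probability at least $\mathbb P(\|w_\theta\|\le M)-\varepsilon-o(1)$.

Condition on a good start. It remains to show that the event in the lemma has probability at least $c_0$ at time $\theta$. Put $\xi_\tau=\operatorname{Im}w_\tau$ and $R=4M\sqrt{C_1\theta}$, which is at most $M$ for small $\theta$. By (13), $\mathbb EZ^2\le R^2/4$, so $\mathbb P(Z>R)\le1/4$.

**Case $\|\xi_0\|\ge2R$.** With probability at least $3/4$, both $\|\xi_\theta\|\ge R$ and $\|w_\theta\|\le3M$.

**Case $\|\xi_0\|<2R$.** Define
$$\Psi(\xi)=\begin{cases}\|\xi\|^2,&\|\xi\|\le4R,\\8R\|\xi\|-16R^2,&\|\xi\|>4R.\end{cases}$$
This function is convex and differentiable, with $\|\nabla\Psi\|\le8R$ and $0\le\Psi(\xi)\le8R\|\xi\|$.

Split its change under a move into a linear term and a nonnegative remainder. By Lemma 3(a), the linear terms have total rate at least $-CR\|w_\tau\|$.

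Suppose the current state is regular and $\|w_\tau-w_0\|\le R$. Then the moves in $J^*$ stay in the quadratic region of $\Psi$, so Lemma 3(b) shows that the remainders have total rate at least $c$. These conditions hold for expected time at least $\theta/2$.

Since $\mathbb E\|w_\tau\|\le3M$, Dynkin's formula gives
$$8R\,\mathbb E\|\xi_\theta\|\ge\mathbb E\Psi(\xi_\theta)\ge\frac{c\theta}2-CRM\theta\ge\frac{c\theta}4$$
for small $\theta$. Thus $\mathbb E\|\xi_\theta\|\ge c_1R/M^2$, with $c_1=c_1(\Lambda)$. Also $\mathbb E\|\xi_\theta\|^2\le9R^2$. By the Paley–Zygmund inequality,
$$\mathbb P\Big(\|\xi_\theta\|\ge\frac{c_1R}{2M^2}\Big)\ge\frac{c_1^2}{36M^4}.$$
On the other hand, $\mathbb P(\|w_\theta\|>3M)\le\mathbb P(Z>M)\le4C_1\theta$. For small $\theta$ this is less than half of the preceding lower bound.

None of the requirements on $\theta$ involves $\kappa$, so neither does $c_0$. ∎

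#### A.3.3 Results

*Proof of Theorem 3.* Fix $M\ge1$ and $\varepsilon>0$, and take $c_0$ from Lemma 4.

**Summing over scales.** Let $f(\eta)=\|w\|^2$, and let $\mathfrak m$ be the spectral measure of $a_1$ for $\mathcal H-E$. Then $f(\eta)=\int(\lambda^2+\eta^2)^{-1}d\mathfrak m(\lambda)$, and
$$f(\eta)-f(2\eta)\ge\frac34\int\frac{\eta^2\,d\mathfrak m(\lambda)}{(\lambda^2+\eta^2)^2}=\frac34\|\operatorname{Im}w\|^2.$$

Take $\eta_l=2^{-l}\Gamma$ for $l=1,\dots,L$. The sequence $f(\eta_l)$ increases. So in any state, the event on the left in Lemma 4 occurs for at most $12M^2/c_0^2$ values of $l$. Summing that lemma over $l$ gives
$$Lc_0\big(\mathbb P(f(\eta_L)\le M^2)-\varepsilon\big)\le12M^2/c_0^2+o(1).$$
Fix $L$ large and set $\eta=\eta_L$. Then
$$\mathbb P(\|Ga_1\|\le M)\le2\varepsilon+o(1). \tag{14}$$

**Restoring pair 1.** Now write $a=a_1$, $b=b_1$ and $t=t_1$. Define
$$\mathcal S=\{E\in[1,2]:\ \|Ga\|\le M\ \text{ or }\ \|Gb\|\ge\Gamma^{-1/4}\}.$$
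This set does not depend on $t$. By (3) and (4), $\int_1^2\|Gb\|^2dE\le C2^L$. Together with (14), this gives $\mathbb E|\mathcal S|\le2\varepsilon+o(1)$.

The vectors $\psi_k=(u_k,v_k)/\sqrt2$ are orthonormal eigenvectors of $\mathcal H+t(aa^\top-bb^\top)$, with eigenvalues $\sigma_k$. They satisfy $(\sigma_k+t)\psi_k^\top b=\psi_k^\top r_b$ and $(\sigma_k-t)\psi_k^\top a=\psi_k^\top r_a$. Hence
$$\sum_k(\psi_k^\top b)^2\le C\Gamma,\qquad\sum_k(\sigma_k-t)^2(\psi_k^\top a)^2\le C\Gamma. \tag{15}$$
We bound the weights $(\psi_k^\top a)^2$ in three cases.

- **$\sigma_k\notin[1,2]$.** By (15), their total is at most $\min\{1,C\Gamma/\operatorname{dist}(t,\{1,2\})^2\}$. Its mean over $t$ is $o(1)$.
- **$\sigma_k\in\mathcal S$.** We have $(\psi_k^\top a)^2=p_k+(\psi_k^\top b)^2$. By Lemma 1 and (15), their total has mean at most $|\mathcal S|+C\Gamma$ over $t$.
- **$\sigma_k\in[1,2]\setminus\mathcal S$.** Apply $G$, at $E=\sigma_k$, to the equation
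$$(\mathcal H-\sigma_k)\psi_k=-t\,(a\,a^\top\psi_k-b\,b^\top\psi_k).$$
Since $\|G(\mathcal H-\sigma_k)\|\le1$, we get $M|a^\top\psi_k|\le1+C\Gamma^{1/2}\Gamma^{-1/4}\le2$.

Finally, $\rho_1=\max_k(|\psi_k^\top a|+|\psi_k^\top b|)$. Therefore
$$\mathbb E\rho_1^2\le8/M^2+4\varepsilon+o(1).$$
Let $M\to\infty$ and $\varepsilon\to0$. ∎

### A.4 Random Heads Over a Fixed Dictionary

#### A.4.1 Lemmas

We use two published results.

**Lemma 5** (Chrétien and Darses, 2011, Theorem 3.1). *There is an absolute constant $c>0$ with the following property. Let $W$ be a full-rank matrix with $N$ unit columns and coherence at most $\mu$. Let $r\in(0,1)$, and suppose $\mu\log N\le cr$ and $K\|W\|^2\log N\le cr^2N$. Then a uniformly random $K$-column submatrix $X$ satisfies $\mathbb P(\|X^\top X-I\|\ge r)\le216/N$.*

**Lemma 6** (Pietsch factorization; Tropp, 2008, Theorem 2.2). *Every real matrix $B$ factors as $T\operatorname{diag}(d_j)$, where $d_j\ge0$, $\sum_jd_j^2=1$, and $\|T\|\le\sqrt{\pi/2}\,\|B\|_{\infty\to2}$.*

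Random selection followed by factorization is a classical way to extract a submatrix of small norm. Tropp (2008) describes its use in the theorems of Kashin–Tzafriri and Bourgain–Tzafriri.

#### A.4.2 Results

*Proof of Theorem 1.* After at most $K\le N/2$ features are removed from an isotropic dictionary, a uniform remaining feature satisfies
$$\mathbb E\,xx^\top\preceq(2/D)I. \tag{16}$$

**(a)** By (16), $\mathbb E\|P_Xx_1\|\le\sqrt{2K/D}$, and likewise for $y_1$. Apply Theorem 2, noting that $32\sqrt2<46$.

**(b)** Here $\|W\|^2=N/D$ and $\mu\ll K/D\ll1/\log N$. Lemma 5 gives $\|A^X\|,\|A^Y\|\to0$ in probability. We construct a set $J$ for Theorem 3. Constants $C$ are now absolute.

**Pair 1 has enough interference.** Condition on $(x_1,y_1)$. For $j\ge2$, both $x_1^\top x_j$ and $y_1^\top y_j$ have second moment $(N/D-1)/(N-1)\ge1/(2D)$, and they are independent.

The conditional mean of the first is $(x_1^\top\sum_xx-1)/(N-1)$. Since $\|\sum_xx\|^2\le N^2/D$, its mean square over $x_1$ is at most $C/D^2$. The same holds for the keys. So, with probability $1-o(1)$, the conditional moment $m_2=\mathbb E[s_j^2\mid x_1,y_1]$ is at least $1/(5D)$.

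Conditionally, $\mathbb Es_j^4\le\mu^2m_2$. For $j\ne l$, comparison with independent sampling gives $\mathbb Es_j^2s_l^2\le(\frac{N-1}{N-2})^2m_2^2$. Chebyshev's inequality now shows that, with probability $1-o(1)$,
$$\sum_{j\ge2}s_j^2\ge\frac K{6D}. \tag{17}$$

**The remaining interference has small $\infty\to2$ norm.** Let $A'$ be $A^X$ without its first row and column. For a uniformly random subset $T\subseteq\{2,\dots,K\}$ with complement $T^c$, we have $A'=4\,\mathbb E_T[X_{T^c}^\top X_T]$, padding with zeros. Moreover,
$$\|X_{T^c}^\top X_T\|_{\infty\to2}=\sup_{\|v\|\le1}\sum_{j\in T}|x_j^\top X_{T^c}v|.$$

Condition on $T$ and on $X_{T^c}$, with $\|X_{T^c}\|\le2$. Draw $4K$ independent features from those not in $X_{T^c}$. With probability at least $1/2$ they include $|T|$ distinct features. Given this event, the first $|T|$ distinct ones form a uniform sample without replacement. So the mean of the supremum is at most twice its mean for the $4K$ independent draws.

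Symmetrization, the contraction principle and (16) bound the latter mean by
$$4K\sup_{\|v\|\le1}\mathbb E|x^\top X_{T^c}v|+C\big(K\,\mathbb E\|X_{T^c}^\top x\|^2\big)^{1/2}\le\frac{CK}{\sqrt D}.$$
It follows that
$$\mathbb E\big[\|A'\|_{\infty\to2}\,\mathbf 1\{\|X\|\le2\}\big]\le CK/\sqrt D. \tag{18}$$

**Choosing $J$.** Fix $\varepsilon\in(0,1)$. Factor $A'$ by Lemma 6, and delete the at most $\varepsilon K$ columns with $d_j^2>1/(\varepsilon K)$. The remaining columns form a matrix of norm at most $C\|A'\|_{\infty\to2}/\sqrt{\varepsilon K}$. Do the same for the keys, and let $J$ contain the indices that survive both deletions.

The set $J$ depends only on pairs $2,\dots,K$. By (16), the deleted indices contribute at most $4\varepsilon K/D$ in expectation to the sum in (17). So $\Gamma\ge K/(12D)$, except with probability $48\varepsilon+o(1)$.

By (16) again, the first column of each interference matrix has expected squared norm at most $2K/D$. This bounds $\Gamma$ from above, and bounds the cost of restoring the first row and column. Combine it with (18) and Markov's inequality. With probability at least $1-C\varepsilon-o(1)$, the norm hypotheses of Theorem 3 hold with $\Lambda=\Lambda(\varepsilon)$, and
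$$\gamma\le\mu\ll\frac K{12D}\le\Gamma\le\frac{CK}{\varepsilon D}\ll1.$$

Theorem 3 holds along every such sequence, and so uniformly over these feature sets. Thus $\limsup\mathbb E\rho_1\le C\varepsilon$. Let $\varepsilon\to0$. ∎

### A.5 Further Results

*Proof of Theorem 4.* Let $m=\lceil C\log K\rceil$. We may assume $m\le K/2$, since bounded $K$ is absorbed by the constant. We use standard bounds on the singular values of Gaussian matrices. They give $\|X\|,\|Y\|\le C$, except with probability $C/K$.

Remove pair $i$, and let $(\sigma'_l,u'_l,v'_l)$, $l\le K-1$, be the resulting triples. They are independent of $(x_i,y_i)$. For any $m$ consecutive indices $l$, consider the $m\times2$ matrix with rows $(x_i^\top u'_l,\ y_i^\top v'_l)$.

Writing $x_i,y_i$ as normalized Gaussian vectors shows that its least singular value is at least $c\sqrt{m/D}$, except with probability $Ce^{-cm}$. By a union bound, this holds for all $i$ and all blocks, except with probability $C/K$.

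Add the two rows of (2), square, and sum over a block. Since $\sum_l(u_k^\top u'_l+v_k^\top v'_l)^2\le4$,
$$\frac{cm}D\big((u_k^\top x_i)^2+(v_k^\top y_i)^2\big)\le\max_{l\text{ in the block}}(\sigma_k-\sigma'_l)^2.$$

Choose the block within distance $m$ of $k$. Set $\sigma_l=2\|X\|\|Y\|$ for $l\le0$, and $\sigma_l=0$ for $l>K$. Rank-one interlacing gives $\sigma_{l+1}\le\sigma'_l\le\sigma_{l-1}$. So, for every $i$, both cosines are at most
$$C\sqrt{D/m}\;(\sigma_{k-m-1}-\sigma_{k+m+1})$$
in absolute value. The sum over $k$ telescopes to at most $C\sqrt{Dm}$. ∎

*Proof of Theorem 5.* Condition on the unrotated head, and use $\Omega,x_i,u_k,v_k$ for its quantities. With probability $1-o(1)$, $\|A^X\|,\|A^Y\|<1$. Then $\Omega$ has rank $K$, and each $x_i$ lies in the span of the $u_k$. The procedure sees $O_1\Omega O_2^\top$.

Draw independent uniform signs $\epsilon_k$. Let $R_1u_k=\epsilon_ku_k$ and $R_2v_k=\epsilon_kv_k$, with both maps equal to the identity on the orthogonal complements. Replacing $(O_1,O_2)$ by $(O_1R_1,O_2R_2)$ preserves their law and leaves the observed matrix unchanged.

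The cosine between $\hat u_l$ and feature $i$ becomes $\sum_k\epsilon_k(\hat u_l^\top O_1u_k)(u_k^\top x_i)$. Its fourth moment over the signs is at most
$$3\Big(\sum_k(\hat u_l^\top O_1u_k)^2(u_k^\top x_i)^2\Big)^2\le3\rho_i^2\sum_k(\hat u_l^\top O_1u_k)^2(u_k^\top x_i)^2.$$

Sum over $l$ and over the $i$ with $\rho_i\le\varepsilon$. Since $\sum_i(u_k^\top x_i)^2\le2$, the total is at most $6\varepsilon^2L$. By Theorem 1(b), the expected number of other $i$ is $o(K)$. Divide by $K$, apply Jensen's inequality, and let $\varepsilon\to0$. The argument for the keys is identical. ∎

*Proof of Theorem 6.* Put $\lambda=\max\{\|A^X\|,\|A^Y\|\}$, which tends to 0 in probability. When $\lambda<1$, the singular values of $\Omega$ are within $2\lambda$ of the sorted strengths. Their empirical distribution therefore tends to the uniform law on $[1,2]$. Also,
$$\sum_kc_k=x_1^\top\Omega y_1=t_1+O(\lambda),\qquad\|\Omega\Omega^\top x_1-t_1^2x_1\|=O(\lambda).$$

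**(a)** Fix $\varepsilon>0$. By the second estimate, the $k$ with $|\sigma_k-t_1|>\varepsilon$ satisfy $\sum(u_k^\top x_1)^2=O(\lambda^2/\varepsilon^2)$. By Cauchy–Schwarz they contribute $o(1)$ to $\|c\|_1$.

With probability $1-o(1)$, at most $3\varepsilon K$ indices remain. So $\|c\|_1\le\sqrt{3\varepsilon K}\,\|c\|_2+o(1)$. Since $\|c\|_1\ge1-o(1)$, we get $S(c)\le3\varepsilon+o(1)$.

**(b)** After rotation, the terms are proportional to $\sigma_kg_kg'_k$, where the $g_k,g'_k$ are independent standard Gaussians. By the law of large numbers,
$$S\to\frac{\big(\frac32\cdot\frac2\pi\big)^2}{7/3}=\frac{27}{7\pi^2}.$$

**(c)** By Theorem 1(b), $\max_k|c_k|\le\|\Omega\|\rho_1^2\to0$, while $\sum_kc_k\ge1-o(1)$. So the number of terms needed to reach the sum diverges. So does $K\,S(c)\ge\|c\|_1/\max_k|c_k|$. ∎
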